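# Selection Bias and the Minimax Regret of Large Hybrid Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid bandit algorithm combines many learners, such as learners that use compliance information in different ways, and shares observations among them. We determine what this costs in $k$-armed contextual bandits with $T$ i.i.d. patients. Suppose one of $M$ learners has regret at most $\sqrt{Dn}$ on $n$ patients, even when an adaptive recruiter may favour some covariates over others by a factor $\Gamma$. For $M\ge T^{\ln T}$ and $C_0\ln(kM)\le D\le T/k$, with $C_0$ universal, the minimax regret of a hybrid is of order

$$\sqrt{kDT\,\ln\tfrac{eT}{kD}}\;+\;(kD/\Gamma)^{1/3}\,T^{2/3}.$$

For $M\ge T$ the same holds up to the logarithm under the root. In this range, a guarantee on the actual population alone leads to regret $T^{2/3}$, even with two arms and binary outcomes. The rate improves to $\sqrt T$ as $\Gamma$ grows to about $\sqrt{T/(kD)}$.

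## 1 Introduction

A patient can be treated only once, but the outcome can be analysed in many ways. It can be credited to the treatment recommended, or to the treatment taken, or used only when the two agree. Della Penna, Reid and Balduzzi (2016) call these protocols `Chosen`, `Actual` and `Comply`. They show that which is best depends on the population, and that the last two can fail completely. They therefore run one learner per protocol under a top-level bandit, and recycle observations between learners. They warn that naive recycling creates bias, and they leave open how to include covariates.

Consider an app that advises stroke patients on the basis of their medical records. Its designer must choose which covariates to use and which protocol to trust in each subgroup. There are now exponentially many candidate learners, so they have to share patients. But a learner can only use patients who received the recommendation it would have made, and these need not be representative.

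We show that the cost of a large hybrid is governed by how much of this selection bias the good learner tolerates. Under the conditions in the abstract, the minimax regret is as follows.

| The good learner has regret $\sqrt{Dn}$ under | Order of the minimax regret |
|---|---|
| the actual population | $(kD)^{1/3}T^{2/3}$ |
| every fixed covariate distribution (large observation alphabets allowed) | $(kD)^{1/3}T^{2/3}$ |
| adaptive selection of strength $\Gamma$ | $\sqrt{kDT\ln\frac{eT}{kD}}+(kD/\Gamma)^{1/3}T^{2/3}$ |

The upper bounds treat the learners as black boxes that can be copied, restarted and asked for their action probabilities. The lower bounds hold for all algorithms, including those that know the learners completely.

**Outline.** Section 2 defines tolerance to selection bias. Section 3 presents a hybrid that takes an exploration budget and needs to know neither $D$ nor $\Gamma$. Section 4 bounds what any algorithm can achieve with a given budget. Section 5 derives the minimax rates.

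**Comparison with other bandit settings.** Kallus (2018) and Della Penna (2026) study the different objectives that arise under noncompliance. Ours is the reward obtained through recommendations. Bilodeau et al. (2022) and Liu et al. (2024) study adaptation to one hypothesis, that a post-action variable separates actions from rewards. We allow arbitrary learners.

Maillard and Munos (2011) obtain regret $T^{2/3}$ for special families of learners by adding uniform exploration to `EXP4`. `Corral` (Agarwal et al., 2017) and its successors (Pacchiano et al., 2020; Cutkosky et al., 2021) reach $\sqrt T$ with a polynomial dependence on $M$. Agarwal et al. and Luo et al. (2022) ask whether this dependence can be logarithmic. Luo et al. achieve it using loss estimators designed for the particular learners. Our results answer the black-box question for i.i.d. contextual bandits at every level of tolerance. In particular, $T^{2/3}$ cannot be improved when $\Gamma$ is bounded.

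The part of our budget trade-off that does not involve $\Gamma$ has the form found by Lattimore (2015) and Marinov and Zimmert (2021). To our knowledge, the dependence on $\Gamma$ and the matching minimax lower bounds are new. Borrowed techniques are credited where they are used.

## 2 Models of Selection Bias

Throughout, $k\ge2$, and $c_0,C,C_0$ denote positive universal constants.

### 2.1 Formal setting

**Definition 1 (contextual bandit with compliance information).** An *environment* is a pair $(\mu,\mathbf P)$. In round $t\le T$, a patient arrives with covariates $x_t\sim\mu$, independently of the past. The algorithm sees $x_t$ and recommends $c_t\in[k]$. It then observes $(a_t,r_t)\sim\mathbf P(\cdot\mid x_t,c_t)$, where $r_t\in[0,1]$ is the reward. The *record* $a_t$ contains the treatment taken and any other information that arrives after the recommendation.

Compliance and outcomes may be confounded in any way. Let $\bar r(x,c)$ be the mean reward, and set

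$$\Delta(x,c)=\max_{c'}\bar r(x,c')-\bar r(x,c),\qquad \mathrm{Regret}=\mathbb E\sum_{t\le T}\Delta(x_t,c_t).$$

For a distribution $\pi$ on $[k]$, write $\Delta(x,\pi)=\sum_c\pi(c)\Delta(x,c)$.

A *learner* maps a history of tuples $(x,c,a,r)$ and a new covariate to a distribution on $[k]$, called its *proposal*. Any bandit algorithm run under any reward protocol is a learner.

### 2.2 Recruiters

**Definition 2 (good learners).** Let $\Gamma\ge1$. A *$\Gamma$-recruiter* supplies patients one at a time. Before each, it chooses a function $\omega$ with values in $[1,\Gamma]$ and draws the covariates from the distribution proportional to $\omega(x)\mu(dx)$. Its choice may depend on the environment, the past and private randomness.

A learner is *$(D,\Gamma)$-good* in an environment if, against every $\Gamma$-recruiter and for every $n\le T$, its expected regret on the first $n$ patients is at most $\sqrt{Dn}$.

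Thus $(D,1)$-good just means that the learner does well when run alone on the actual population. The parameter $\Gamma$ is modelled on Rosenbaum's (2002) sensitivity parameter and on smoothed adversaries (Haghtalab et al., 2021).

**Definition 3 (minimax regret).** Let $R^*(T,k,M,D,\Gamma)=\sup\inf\sup\mathrm{Regret}$. The outer supremum is over covariate spaces, record spaces and lists of $M$ learners. The infimum is over all algorithms. The inner supremum is over environments in which some listed learner is $(D,\Gamma)$-good.

The following example shows how $\Gamma$ enters. It also underlies our main lower bounds.

**Example 1 (a hidden subgroup).** A *ward* with parameters $(g,L,m,u)$, where $0<g\le1/4$, is a part of the population made up of $m$ groups, each of probability $u$. A patient's covariates are the ward, the group and a uniform vector $z\in\mathbb F_2^L$. Everyone complies and rewards are binary. Arm $k$, the *control*, has mean $1-g$.

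In an *inactive* ward, all other arms have mean $1/2$. *Activating* the ward at $(b,c,\kappa)\in[m]\times[k-1]\times\mathbb F_2^L$ makes one change: in group $b$, arm $c$ pays the parity $\langle\kappa,z\rangle$.

The learner $\mathcal B_{b,c}$ recommends the control outside group $b$. Inside it, the learner keeps a list of vectors of known parity. If $z$ is in their span, it computes the parity and recommends $c$ if the parity is 1, and the control otherwise. If $z$ is outside the span, it recommends $c$ with probability $g$ and adds $z$ to the list when it does so. Otherwise it recommends the control. Such randomized probing is familiar from apple tasting (Helmbold et al., 2000).

**Proposition 1.** *Let the ward be activated at $(b,c,\kappa)$. Among the first $n$ patients of any $\Gamma$-recruiter, the expected regret of $\mathcal B_{b,c}$ on patients of the ward is at most*

$$\min\{g\min(1,\Gamma u)\,n,\;L\}\le\sqrt{gL\min(1,\Gamma u)\,n}.$$

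*Proof.* Regret arises only on patients of group $b$ whose vector is outside the span. Each costs $g(1-g)$ in expectation, whatever the parity. Their expected number is at most $\min(1,\Gamma u)n$. It is also at most $L/g$, since each enlarges the span with probability $g$. ∎

## 3 Algorithms

We are given learners $\mathcal B_1,\dots,\mathcal B_M$ and a *default* learner $\mathcal B_0$ whose performance we particularly want to protect. We are also given a budget $B\in(0,T]$. Put $\varepsilon=B/T$.

### 3.1 Recycling with bounded bias

A *copy* of a learner has its own history, made up of the patients fed to it. It runs in epochs of $1,2,4,\dots$ patients and restarts at each epoch.

We feed copies by rejection sampling, as in offline replay (Li et al., 2011; Dudík et al., 2012). Suppose the hybrid draws $c_t$ from $p_t(\cdot|x_t)$ and the copy proposes $\pi_t(\cdot|x_t)$. Let $f_t$ be a nonnegative function, determined by the past, such that

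$$f_t(x)\,\pi_t(c|x)\le p_t(c|x)\quad\text{for all }x,c. \tag{1}$$

To *feed at rate $f_t$* is to give the copy $(x_t,c_t,a_t,r_t)$ with probability $f_t(x_t)\pi_t(c_t|x_t)/p_t(c_t|x_t)$, using a fresh coin.

**Lemma 1.** *Suppose the learner is $(D,\Gamma)$-good and $\sup_xf_t(x)\le\Gamma\inf_xf_t(x)$ in every round. Then*

$$\mathbb E\sum_tf_t(x_t)\Delta(x_t,\pi_t)\le4\sqrt{D\;\mathbb E\textstyle\sum_tf_t(x_t)}.$$

*Proof.* Given the past, the probability that the copy is fed with $x_t\in dx$ and $c_t=c$ is $\mu(dx)f_t(x)\pi_t(c|x)$. The coin ignores $(a_t,r_t)$, so the response still follows $\mathbf P$. Hence the left side is the copy's expected regret on the patients fed to it. Their number $n$ has mean $\mathbb E\sum_tf_t(x_t)$.

Condition on the epoch of length $2^\nu$ starting in a given round, and on everything before that round. A $\Gamma$-recruiter can reproduce the law of this epoch by simulating the hybrid. In each later round it first decides whether the copy is fed, which has probability $\int f_t\,d\mu$. If not, it samples the round privately from its conditional law. In fed rounds, including the first, it supplies a patient with $\omega=f_t/\inf f_t$ and continues the simulation with the result. After round $T$ it uses $\omega=1$.

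Since $\Delta\ge0$, the epoch contributes at most $\sqrt{D2^\nu}$ in conditional expectation. It starts exactly when $n\ge2^\nu$. The total is therefore at most

$$\mathbb E\sum_{\nu:\,2^\nu\le n}\sqrt{D2^\nu}\le4\,\mathbb E\sqrt{Dn}\le4\sqrt{D\,\mathbb En}.\qquad∎$$

### 3.2 A hierarchy of teams

For each $i\in[M]$ and integer $0\le\ell\le\log_2T$, form a *team* $\tau=(i,\ell)$ of copies of $\mathcal B_i$, numbered $d=0,\dots,\ell$. The team guesses that $\mathcal B_i$ tolerates selection of strength $2^\ell$.

Copy $d$ is fed at a rate proportional to $2^d$. Fast copies learn more, but they can be fed only when the hybrid is likely to do what they propose. The team therefore divides each patient among its copies and receives a bonus for the shares left to slow ones. Every copy also gets a small supply of unselected patients, which bounds its selection bias.

Team $0$ consists of copies $j=0,\dots,\lceil\log_2(1/\varepsilon)\rceil$ of $\mathcal B_0$. Its use of copies at dyadic rates follows `STABILISE` (Jin et al., 2023). Top-level bonuses appear in Foster et al. (2020) and Luo et al. (2022).

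Fix a round and a covariate. Let $w$ be a distribution on teams, $\sigma_0$ the proposal of team 0, and $\pi_{\tau,d}$ the proposals of the other teams' copies. Given a distribution $\theta_\tau$ on $\{0,\dots,\ell\}$ for each $\tau=(i,\ell)$, define

$$\sigma_\tau=\sum_d\theta_{\tau,d}\pi_{\tau,d},\qquad \beta_\tau=\sum_d\theta_{\tau,d}(2^{-d}-2^{-\ell}),\qquad v(c)=\frac\varepsilon k+\sum_{\text{all teams }\tau}w_\tau\sigma_\tau(c).$$

The shares $\theta$ are chosen by the following linear program, with ties broken lexicographically:

$$\text{minimize }\sum_{\tau\ne0}w_\tau\beta_\tau\quad\text{subject to}\quad\frac{\varepsilon2^d}{k}\,\theta_{\tau,d}\,\pi_{\tau,d}(c)\le v(c)\quad\text{for all }\tau\neq0,\ d,\ c. \tag{2}$$

The next lemma plays the role of the low-variance distribution of Dudík et al. (2011). Its bound does not depend on $M$.

**Lemma 2.** *Program (2) is feasible and its value is at most $\varepsilon$.*

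*Proof.* Let $\mathcal K$ be the compact convex set of vectors $v\ge\varepsilon/k$ with total mass $1+\varepsilon$. For $v\in\mathcal K$, define the caps

$$\bar\theta_{\tau,d}=\frac{k}{\varepsilon2^d}\Big/\max_c\frac{\pi_{\tau,d}(c)}{v(c)}.$$

In each team, go through $d=\ell,\dots,1$ and give copy $d$ the smaller of its cap and the remaining share. Give what is left to copy 0. These shares depend continuously on $v$ and define a new vector in $\mathcal K$. By Brouwer's theorem, some $v$ is a fixed point. Its shares are feasible, since the constraint for $d=0$ follows from $v\ge\varepsilon/k$.

Let $d_\tau$ be the smallest index with a positive share. Every copy $d>d_\tau$ is at its cap, so $\sum_c\theta_{\tau,d}\pi_{\tau,d}(c)/v(c)\ge k/(\varepsilon2^d)$. Hence

$$\beta_\tau\le2^{-d_\tau}-2^{-\ell}=\sum_{d_\tau<d\le\ell}2^{-d}\le\frac\varepsilon k\sum_c\frac{\sigma_\tau(c)}{v(c)}.$$

Multiply by $w_\tau$, sum over $\tau\ne0$, and use $\sum_\tau w_\tau\sigma_\tau(c)\le v(c)$. ∎

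> **Algorithm 1: `RecyclingHierarchy`**
>
> Give team $(i,\ell)$ the initial weight $2^{-\ell-1}/(kM)$, and give team 0 the rest. In each round:
>
> 1. Observe $x_t$ and read all proposals.
> 2. If $w_0\ge\varepsilon$, let $j=\lceil\log_2(1/w_0)\rceil$, let $\sigma_0$ be the proposal of default copy $j$, and give that copy rate $2^{-j-1}$. Otherwise let $\sigma_0$ be uniform. Unused default copies have rate 0. Set $\beta_0=\min(1,\varepsilon/w_0)$.
> 3. Solve (2). Give copy $d$ of team $\tau=(i,\ell)$ the rate $\frac{\varepsilon2^d}{2k}\max(\theta_{\tau,d},2^{-\ell})$.
> 4. Draw $c_t\sim p=v/(1+\varepsilon)$, observe $(a_t,r_t)$, and feed every copy at its rate.
> 5. For every team, set $y_\tau=\sigma_\tau(c_t)(1-r_t)/p(c_t)-\beta_\tau$. Multiply $w_\tau$ by $\exp(-\varepsilon y_\tau/k)$ and normalize.

Each rate times its proposal is at most $v/2\le p$, so (1) holds. For team 0 this follows from $2^{-j}\le w_0$. For the other teams it follows from (2) and $\varepsilon2^{d-\ell}/k\le v$.

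As functions of the covariate, the rates in team 0 are constant. The rate of each copy in team $(i,\ell)$ varies by a factor of at most $2^\ell$. Each round requires one linear program with $O(M\log^2T)$ variables.

### 3.3 Regret

**Theorem 1.** *Let $D,\Gamma\ge1$ and $h=\min(1,kD/B)$. In every environment, Algorithm 1 satisfies both of the following.*

*(a) If $\mathcal B_0$ is $(D,1)$-good, then*
$$\mathrm{Regret}\le C\Big(B+\frac{DT}B\ln\frac{eT}B\Big).$$

*(b) If some $\mathcal B_i$ with $i\ge1$ is $(D,\Gamma)$-good, then*
$$\mathrm{Regret}\le C\Big(B+\frac{kT}B\ln(kM)+Th\ln\frac eh+T\sqrt{\frac h\Gamma}\Big).$$

*Proof.* By Lemma 4 in Appendix A, every team $\tau$, with initial weight $w_{1,\tau}$, satisfies

$$\mathrm{Regret}\le6B+\frac k\varepsilon\ln\frac1{w_{1,\tau}}+A_\tau,\qquad A_\tau=\mathbb E\sum_t\big(\Delta(x_t,\sigma_{t,\tau})-\beta_{t,\tau}\big). \tag{3}$$

(a) Since $w_{1,0}\ge1-1/k$, the middle term is at most $2/\varepsilon$. Rounds with $w_0<\varepsilon$ contribute at most zero to $A_0$.

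Let $N_j$ be the expected number of rounds that use default copy $j$. In those rounds $\beta_0\ge\varepsilon2^{j-1}$. By Lemma 1, they contribute at most

$$8\sqrt{D2^{j-1}N_j}-\varepsilon2^{j-1}N_j\le16D/\varepsilon.$$

Summing over $j$ proves (a).

(b) The claim is trivial if $h=1$, so assume $h<1$. Then $kD/\varepsilon=hT$. Take $\tau=(i,\ell)$ with $\ell=\lfloor\log_2\min(\Gamma,1/h)\rfloor$.

Put $q_d=\varepsilon2^d/(2k)$ and $N_d=\mathbb E\sum_t\theta_{t,\tau,d}$. The rate of copy $d$ lies between $q_d\theta_{\tau,d}$ and $q_d(\theta_{\tau,d}+2^{-\ell})$. Lemma 1 applies because $2^\ell\le\Gamma$, and gives

$$\mathbb E\sum_t\theta_{t,\tau,d}\,\Delta(x_t,\pi_{t,\tau,d})\le4\sqrt{\frac{D}{q_d}\big(N_d+2^{-\ell}T\big)}\le6\sqrt{hT2^{-d}N_d}+6T\sqrt{h2^{-\ell}}\,2^{-d/2}.$$

The second terms sum over $d$ to at most $21T\sqrt{h2^{-\ell}}$. For $d=\ell$, the first term is at most $6T\sqrt{h2^{-\ell}}$. Each $d<\ell$ earns an expected bonus of at least $2^{-d}N_d/2$, and $6\sqrt{hTz}-z/2\le18hT$ for all $z\ge0$. Therefore

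$$A_\tau\le18\,\ell\,hT+27\,T\sqrt{h2^{-\ell}}.$$

The middle term of (3) is at most $(kT/B)\ln(kM)+(\ell+1)hT$. Finally, $\ell\le\log_2(1/h)$ and $2^{-\ell}\le2\max(1/\Gamma,h)$. ∎

## 4 Lower Bounds

In this section, $T\ge2$ and

$$C_0\ln T\le D\le T/k, \tag{4}$$

where $C_0$ is sufficiently large. A parity looks like noise until it has been sampled many times. An algorithm must therefore pay for many samples in many groups, or miss the hidden subgroup.

**Lemma 3.** *Consider a ward with $2^{L/2}\ge16T$ and $uT\ge64$. Let $Q=\lfloor kmL/32\rfloor$, so that $Q\ge kmL/64$. Fix an algorithm and the environment outside the ward. Let $N$ count the non-control recommendations in the ward, and let $\mathbb P_0$ be the law when the ward is inactive.*

*Activate the ward at a uniformly random $(b,c,\kappa)$. The expected regret on its patients is at least $guT/16$ if $\mathbb P_0(N\le Q)\ge1/2$, and at least $Q/16$ otherwise.*

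*Proof.* Fix $(b,c)$. Let $W_t$ be the span of the vectors of patients in group $b$ who were recommended $c$ before round $t$. Call round $t$ *clean* if $z_s\notin W_s$ for every patient $s\le t$ of group $b$.

Given the transcript up to $c_t$, the key $\kappa$ is uniform on the solutions of the parity equations seen so far. If round $t$ is clean and the patient is in group $b$, then $\langle\kappa,z_t\rangle$ is a fair bit. By induction, every transcript ending with the recommendation of a clean round has the same probability as under $\mathbb P_0$.

In a clean round, the best mean reward in group $b$ has conditional expectation $1-g/2$, and every non-control arm has conditional mean $1/2$. Regret is nonnegative in all other rounds. So the expected regret in the ward is at least $\mathbb E_0S$, where

$$S=\sum_{t\text{ clean}}\Big(\frac g2\,\mathbf 1\{x_t\text{ in group }b\}+\frac14\,\mathbf 1\{x_t\text{ in the ward},\ c_t\ne k\}\Big).$$

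Now let $(b,c)$ be uniform. Under $\mathbb P_0$ it is independent of the transcript. We exclude three events.

- More than $L/2$ of the first $\min(N,Q)$ non-control recommendations in the ward give arm $c$ to group $b$. This has probability at most $2Q/((k-1)mL)\le1/8$.
- Some patient $t$ of group $b$ has $z_t\in W_t$ while $\dim W_t\le L/2$. This has probability at most $T2^{-L/2}\le1/16$.
- Group $b$ receives fewer than $uT/2$ patients. By Chebyshev's inequality, this has probability at most $4/(uT)\le1/16$.

Suppose none occurs. If $N\le Q$, all rounds are clean and $S\ge guT/4$. If $N>Q$, all rounds up to the $Q$th non-control recommendation are clean and $S\ge Q/4$. A case that has probability at least $1/2$ keeps probability at least $1/4$ after the exclusions. ∎

**Theorem 2.** *Assume (4). Let $\Gamma\ge1$, $0<B\le T$ and $h=\min(1,kD/B)$. There is a list of at most $T$ learners, including a default, and an environment $\mathcal E_0$ where the default has zero regret, with the following property. Every algorithm with regret at most $B$ in $\mathcal E_0$ has*

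$$\mathrm{Regret}\ge c_0\,T\big(h+\sqrt{h/\Gamma}\big)$$

*in some environment where a listed learner is $(D,\Gamma)$-good. All rewards are binary.*

*Proof.* Let $\phi=\max(h,\sqrt{h/\Gamma})$. Use a single ward with

$$g=\tfrac14,\qquad m=\lceil200/\phi\rceil,\qquad u=1/m,\qquad L=\lfloor4D\max(1,m/\Gamma)\rfloor.$$

Let $\mathcal E_0$ be the inactive ward. The default always recommends the control, and the other learners are the $\mathcal B_{b,c}$. By Proposition 1, $\mathcal B_{b,c}$ is $(D,\Gamma)$-good whenever the ward is activated at $(b,c,\kappa)$.

We have $m\le201/h\le201T/(kD)$. With (4), this gives the hypotheses of Lemma 3 and $(k-1)m+1\le T$. Also $\max(m,m^2/\Gamma)\ge200/h$, so

$$Q\ge\frac{3kD}{64}\max(m,m^2/\Gamma)\ge8B.$$

Each non-control recommendation costs $1/4$ in $\mathcal E_0$. Hence $\mathbb E_0N\le4B$, and $\mathbb P_0(N\le Q)\ge1/2$ by Markov's inequality. By Lemma 3, some activation gives regret at least $T/(64m)\ge T\phi/(64\cdot201)$. ∎

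When $B$ is large enough for Theorem 1(a) to give $O(B)$, Theorem 2 shows that the last two terms in Theorem 1(b) are unavoidable, up to the factor $\ln(e/h)$.

Many learners have guarantees for every *fixed* covariate distribution. The next theorem, proved in Appendix B, shows that in general this is worth no more than $\Gamma=1$.

**Theorem 3.** *Assume (4). Let $0<B\le T$ and $h=\min(1,kD/B)$. For a sufficiently large finite record space, there is a list of at most $16kT^2$ learners, including a default, and an environment $\mathcal E_0$ where the default is optimal at every covariate, with the following property. Every algorithm with regret at most $B$ in $\mathcal E_0$ has regret at least $c_0T\sqrt h$ in some environment $(\mu,\mathbf P)$ for which one listed learner is $(D,1)$-good in $(\mu',\mathbf P)$ for every $\mu'$.*

## 5 Minimax Results

**Theorem 4.** *Let $M\ge T\ge2$, $\Gamma\ge1$ and $C_0\ln(kM)\le D\le T/k$. Put*

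$$\Psi=\sqrt{kDT\ln\tfrac{eT}{kD}}+(kD/\Gamma)^{1/3}T^{2/3}.$$

*Then*

$$c_0\Big(\sqrt{kDT}+(kD/\Gamma)^{1/3}T^{2/3}\Big)\le R^*(T,k,M,D,\Gamma)\le C\,\Psi.$$

*If also $M\ge T^{\ln T}$, then $R^*(T,k,M,D,\Gamma)\ge c_0\Psi$. The lower bounds use only binary rewards.*

*Proof.* **Upper bound.** If $\Psi>T$ there is nothing to prove. Otherwise apply Theorem 1(b) with $B=\Psi$ and any default. Each of its four terms is $O(\Psi)$.

**First lower bound.** Apply Theorem 2 with $B=\max\{\sqrt{kDT},(kD/\Gamma)^{1/3}T^{2/3}\}$, padding the list with duplicates. Here $kD\le B\le T$ and $T(h+\sqrt{h/\Gamma})\ge B$. So an algorithm either has regret above $B$ in $\mathcal E_0$, or has regret at least $c_0B$ in another admissible environment.

**The logarithm.** We hide a subgroup at each of many effect sizes. A single learner pays a geometric sum over these scales, whereas a hybrid pays the same amount at each.

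Let $D'=\lfloor D/16\rfloor$, and let $J$ be the largest integer with $J16^J\le T/(kD')$. Then $1\le J\le\ln T$, and $J$ is at least a constant times $\ln(eT/(kD))$. Put $y=\sqrt{T/(JkD')}\ge4^J$. Use $J$ wards, with

$$g_j=4^{-j},\qquad L_j=4^jD',\qquad m_j=\lfloor4^{-j}y\rfloor,\qquad u_j=\frac1{Jm_j}\qquad(1\le j\le J).$$

A listed learner picks a pair $(b_j,c_j)$ for each ward and runs $\mathcal B_{b_j,c_j}$ there. There are at most $(ky)^J\le T^{\ln T}$ such learners.

Activate all wards independently and uniformly. By Proposition 1, the learner with the correct pairs has regret at most

$$\sum_j\min(4^{-j}n,\,4^jD')\le\tfrac83\sqrt{D'n}\le\sqrt{Dn}$$

against every recruiter. It is therefore $(D,\Gamma)$-good for every $\Gamma$.

Let $\Lambda=\sqrt{kD'T/J}$. We have

$$g_ju_jT\ge\frac T{Jy}=\Lambda\ge4kD',\qquad Q_j\ge\frac{km_jL_j}{64}\ge\frac{kyD'}{128}=\frac\Lambda{128}.$$

The hypotheses of Lemma 3 follow from the first inequality and (4). Apply the lemma to ward $j$, conditionally on the activations of the other wards. In either of its cases, the expected regret in that ward is at least $\Lambda/2048$. Summing over wards gives $\sqrt{JkD'T}/2048$, which is at least a constant times the first term of $\Psi$. ∎

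Taking $\Gamma=1$ gives the first row of the table in the introduction. Theorem 3 with $B=(kD)^{1/3}T^{2/3}$ gives the lower bound in the second row, and the first row gives its upper bound.

A learner's guarantee may also degrade gradually with the strength of selection. Every exponent between $1/2$ and $2/3$ then occurs.

**Corollary 1.** *Let $M\ge T\ge2$, $C_0\ln(kM)\le D\le T/k$ and $\alpha\in[0,1]$. Suppose the promise in Definition 3 is that some learner is $(D\Gamma^\alpha,\Gamma)$-good for every $\Gamma\ge1$. Up to a factor $O(\ln T)$, the minimax regret is*

$$(kD)^{\frac1{2+\alpha}}\,T^{\frac{1+\alpha}{2+\alpha}}.$$

*Proof.* The displayed rate is $T/y$, where $y=(T/(kD))^{1/(2+\alpha)}$. For the upper bound, apply Theorem 1(b) with $\Gamma=y$, $B=T/y$ and $Dy^\alpha$ in place of $D$. Then $h=1/y$.

For the lower bound, use one ward with $g=1/4$, $m=\lfloor y\rfloor$, $u=1/m$ and $L=\lfloor4Dm^\alpha\rfloor$. Since $\min(1,\Gamma/m)\le(\Gamma/m)^\alpha$, Proposition 1 verifies the promise. Lemma 3 applies, and both $guT$ and $Q$ are at least a constant times $T/y$. ∎

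## 6 Conclusions

A hybrid of many learners must share patients among them, and efficient sharing changes the population each learner sees. For i.i.d. patients, large $M$ and $D$ at least of order $\ln(kM)$, we have determined the resulting regret as a function of the good learner's tolerance to that change. Two protocols with equal regret on their own can thus lead to different rates inside a hybrid.

Several questions remain. The logarithm in Theorem 4 is necessary for large $M$, but we do not know whether the factor $\ln(e/h)$ in Theorem 1 is necessary at every budget. Theorem 3 uses a large record space, and its binary analogue is open. Finally, the running time of Algorithm 1 is polynomial in $M$, so exponentially large families will need further structure to be handled efficiently.

## A Regret of the Top Level

This is the `EXP4` argument of Auer et al. (2002), with bonuses.

**Lemma 4.** *Inequality (3) holds for every team.*

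*Proof.* Let $\eta=\varepsilon/k$. Bonuses lie in $[0,1]$, so $\eta y_\tau\ge-1$. Apply $e^{-z}\le1-z+z^2$, valid for $z\ge-1$, to the normalizing constants. This gives

$$\sum_t\langle w_t,y_t\rangle-\sum_ty_{t,\tau}\le\frac1\eta\ln\frac1{w_{1,\tau}}+\eta\sum_t\sum_{\tau'}w_{t,\tau'}\,y_{t,\tau'}^2.$$

Condition on the past and on $x_t$. Then

$$\mathbb E\,y_\tau=1-\max_c\bar r(x_t,c)+\Delta(x_t,\sigma_\tau)-\beta_\tau,\qquad \mathbb E\sum_{\tau'}w_{\tau'}y_{\tau'}^2\le\sum_c\frac{v(c)}{p(c)}+1\le3k.$$

Lemma 2 and $w_0\beta_0\le\varepsilon$ give $\langle w,\beta\rangle\le2\varepsilon$. Also $\Delta(x_t,p)\le\varepsilon+\sum_{\tau'}w_{\tau'}\Delta(x_t,\sigma_{\tau'})$. Taking expectations, these three overheads total $(3+2+1)\varepsilon T=6B$. ∎

## B Proof of Theorem 3

The construction combines secret sharing (Shamir, 1979) with universal hashing (Carter and Wegman, 1979). Each learner divides patients into its own buckets and needs many observations from a single bucket.

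**Environments.** Let $D'=\lfloor D/12\rfloor\ge32$. Let $m\ge4$ be the least power of two with $m^2\ge256B/(kD')$. Put $g=1/m$ and $L=mD'$. Then $m\le T$, and $g$ is at least a constant times $\sqrt h$.

Covariates are uniform on a field $X$ of characteristic two with $8T^2\le|X|<16T^2$. For $\lambda\in X$, the *bucket* $H_\lambda(x)$ consists of the first $\log_2m$ bits of $\lambda x$. For uniform $\lambda$, two distinct covariates share a bucket with probability exactly $1/m$. Identify functions $s:X\to\{0,1\}$ with elements of a field $\mathbb F$ of size $2^{|X|}$.

In $\mathcal E_0$, rewards are binary, with mean $1-g$ for the control and $1/2$ for the other arms. Each record contains an independent uniform pair $(\xi,\zeta)\in(\mathbb F\setminus\{0\})\times\mathbb F$. The default always recommends the control.

An alternative environment is specified by $\lambda\in X$, an arm $c<k$, a secret $s$, and a polynomial $F_b$ for each bucket, of degree less than $L$ and with $F_b(0)=s$. Only arm $c$ changes. It pays $s(x)$, and its record has $\zeta=F_{H_\lambda(x)}(\xi)$. We draw all these parameters uniformly, with the polynomials independent given $s$.

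**Learners.** Learner $(\lambda,c)$ recommends the control to the first $mL$ patients and selects the most frequent bucket. In each later block of $m$ patients, it recommends $c$ to the first patient in that bucket, if any, and the control to the rest. After $L$ such probes it interpolates $s$ and plays optimally. If two values of $\xi$ coincide, it keeps to the control instead.

Fix any covariate distribution and an alternative with this $(\lambda,c)$. The regret on $n$ patients is at most $gn+n/m=2gn$.

The selected bucket was seen at least $L$ times. By a Chernoff bound, its probability is below $1/(2m)$ with probability at most $me^{-L/6}\le1/(2T)$. A repeated $\xi$ also has probability at most $1/(2T)$. If the bucket has probability at least $1/(2m)$, each block yields a probe with probability at least $1/3$, so probing ends after at most $4mL$ patients in expectation.

The expected regret is therefore also at most $4gmL+L+1\le6L$. Since $\min(2gn,6L)\le\sqrt{12D'n}\le\sqrt{Dn}$, the learner is $(D,1)$-good.

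**Regret of any algorithm.** Call round $t$ *clean* if $x_1,\dots,x_t$ are distinct, the earlier values of $\xi$ are distinct, and each bucket has received $c$ at most $L-1$ times before round $t$.

The values of $F_b$ at $L-1$ distinct nonzero points are uniform and independent of $s$. Hence, given $(\lambda,c)$, a transcript ending with the recommendation of a clean round has the same probability as in $\mathcal E_0$, and $s(x_t)$ is conditionally a fair bit. Each clean round thus costs at least $g/2$ in expectation.

It remains to bound the probability in $\mathcal E_0$ that some round is not clean. A repeated covariate and a repeated $\xi$ each have probability at most $1/16$.

Let $n_c$ count the recommendations of $c$. Each costs at least $1/4$ and $c$ is uniform, so $\mathbb E_0n_c\le8B/k$. Since $mL/2\ge128B/k$, we have $n_c>mL/2$ with probability at most $1/16$.

Now fix $c$ and a transcript with distinct covariates and $n_c\le mL/2$. Let $n_{c,b}$ count the recommendations of $c$ in bucket $b$. In $\mathcal E_0$ the transcript is independent of $\lambda$, so

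$$\mathbb E_\lambda\sum_b\Big(n_{c,b}-\frac{n_c}m\Big)^2=n_c\Big(1-\frac1m\Big).$$

By Markov's inequality, some $n_{c,b}$ reaches $L$ with probability at most $4n_c/L^2\le2/D'\le1/16$.

All rounds are therefore clean with probability at least $3/4$. Some alternative environment gives regret at least $3gT/8\ge c_0T\sqrt h$. ∎
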